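\documentclass[paper=a4, fontsize=12pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathfrak X}
\newcommand{\Dd}{\mathcal D}
\newcommand{\Ll}{\mathcal L}
\newcommand{\spn}{\mathsf{Span}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\dd}{\mathrm d}
\newcommand{\TT}{\mathrm T}
\newcommand{\ol}[1]{\overline{#1}}

\title{On Two Flatness Criteria for Affine Systems With $n$ States and $n-1$ Controls: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaminski, L\'evine and Ollivier construct flat outputs of smooth affine systems with $n$ states and $n-1$ controls in two situations: when the control fields and the bracket of one of them with the dynamics span the tangent space, and when some of the control fields generate a flag of involutive distributions of constant dimension that ends with the tangent space. We derive both criteria from the same two elementary lemmas, using only the inverse function theorem and the Frobenius theorem. We also recover their bounds on the intrinsic singularities: these lie where the first criterion fails, and include all points where the strong accessibility rank condition fails. Their $\Gamma$-accessibility condition is shown to be necessary for flatness at constant inputs, and an example shows that it is not necessary in general.
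\end{abstract}

\section{Introduction}

A control system with $m$ inputs is differentially flat \cite{FLMR95,FLMR99} at a point of its jet manifold when $m$ functions, the flat outputs, and their time derivatives form local coordinates there. A given flat output usually works on only a part of this manifold. One is thus led to gather several of them into an atlas, and to locate the \emph{intrinsic singularities}, the points that no chart contains \cite{KLO18}.

Kaminski, L\'evine and Ollivier \cite{KLO20} study this problem for the systems
$$\dot x=g(x,u)\triangleq f_0(x)+\sum_{j=1}^{n-1}u_jf_j(x).$$
Their main results are two flatness criteria and a consequence for singularities. The first criterion (their Theorem~3) concerns \emph{generic} points, where $f_1,\ldots,f_{n-1},[g,f_k]$ are independent for some $k$: any $n-1$ independent first integrals of $f_k$ then form a flat output. Flatness under this condition is due to Martin \cite{Martin93}; see also \cite{CLM89}. The consequence (their Theorem~4) is that intrinsic singularities are non generic, and that they include the points where the strong accessibility rank condition fails. The second criterion (their Theorem~5) allows the control fields to become dependent. Some inputs are put into the drift, and the brackets of this drift with the other control fields must generate a flag of involutive distributions of constant dimension, ending with the tangent space.

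We prove these three results in full, as theorems~\ref{gen:thm}, \ref{atlas:thm} and~\ref{nongen:thm} below. Both criteria come from one observation. Sort functions by their \emph{level}, the first member of the flag that does not annihilate them. Time differentiation lowers a positive level by one and preserves independence (lemma~\ref{step:lem}), and a complete set of functions at each level yields coordinates on the jet manifold (lemma~\ref{chart:lem}). The first criterion uses the lowering step once, and the second repeats it down the flag.

In \cite{KLO20}, the two criteria have separate proofs. The first computes the ranks of two Jacobian matrices, of sizes $2n-2$ and $3n-3$, whereas Martin's approach relies on the structure at infinity. The second constructs Brunovsk\'y indices, adapted bases of iterated brackets and a decoupling matrix, and refers to the theory of feedback linearization \cite{JR80,HSM83,Isidori} for the independence of the new coordinates. The later treatment of pure prolongations in \cite{Levine23} also relies on that theory. Its textbook proof \cite[Sections~5.1--5.2]{Isidori} follows each output through its successive derivatives, and needs an identity for iterated brackets and the vector relative degree. Working level by level, we only ever compute the bracket identity for one derivative, and we invoke no linearization theorem.

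The ingredients have a history. Descending a flag by differentiating what has been found, and completing it, is a classical idea: it occurs in \cite{Isidori} and, for differential forms, in \cite{GS92,AMP95}. The choice of state in the proof of theorem~\ref{gen:thm} is taken from \cite[Section~4.1.3]{KLO20}; see also \cite{Martin93}. For the necessary condition we differentiate the flat parameterization, as is done in \cite[Theorem~3]{Ollivier22} and, at equilibria, in \cite[Proposition~4.1]{Sauvalle17}. This replaces the theorem on endogenous feedback used in \cite{KLO20}. Our contribution is the reduction of both criteria to two short lemmas that need no assumption of involutivity or of constant dimension on the flag.

One auxiliary statement of \cite{KLO20}, repeated in its abstract, needs a restriction. Theorem~2 of that paper says that flatness at a point implies the $\Gamma$-accessibility rank condition. We prove this when all the derivatives of the input vanish at the point, and show by an example that it can fail otherwise. The three main results are unaffected, since Theorem~4 of \cite{KLO20} is stated with strong accessibility.

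Sections~\ref{sec:model} and~\ref{sec:recalls} fix the notations. All the proofs are in section~\ref{sec:main}, the example is in section~\ref{sec:ex}, and section~\ref{sec:concl} concludes.

\section{Control Affine Systems}\label{sec:model}

Let $f_0,\ldots,f_m$ be $C^\infty$ vector fields on a manifold $X$ of dimension $n\geq2$, and consider
\begin{equation}\label{sys:eq}
\dot x=g(x,u)\triangleq f_0(x)+\sum_{j=1}^{m}u_jf_j(x).
\end{equation}
We assume $m=n-1$ only where this is stated.

The derivative of a function $h$, or of a tuple of functions, along a vector field $\gamma$ is written $\gamma h$, and $\ad_\eta\gamma=[\eta,\gamma]=\eta\gamma-\gamma\eta$. In a bracket with $g$, the input $u$ is held fixed. A distribution $\Delta$ is a module of vector fields over the smooth functions, and $\Delta(P)$ is the space of their values at $P$. A \emph{first integral} of $\Delta$ is a function annihilated by all its elements. We use the Frobenius theorem \cite{Lee} in the following form: if $\Delta$ is involutive and of constant dimension on a finite dimensional manifold, then every covector at $P$ that vanishes on $\Delta(P)$ is the differential at $P$ of a local first integral of $\Delta$.

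Put $\Dd_0\triangleq\spn\{f_1,\ldots,f_m\}$ and $\Dd_{k+1}\triangleq\ol\Dd_k+[f_0,\ol\Dd_k]$, where $\ol\Dd_k$ is the involutive closure of $\Dd_k$. The union $\Dd_\infty$ of these distributions is stable under brackets with $f_0,\ldots,f_m$. Following \cite{KLO20}, the \emph{strong accessibility rank condition} at $x_0$ is $\dim\Dd_\infty(x_0)=n$. The \emph{$\Gamma$-accessibility rank condition} at $(x_0,u_0)$ is that the fields $\ad_g^lf_j$, $l\geq0$, $1\leq j\leq m$, span $\TT_{x_0}X$ there.

\section{Recalls on Jets, Flatness and Singularities}\label{sec:recalls}

We write $\ol u\triangleq(u,\dot u,\ldots)$ and $\ol u^{(j)}\triangleq(u,\ldots,u^{(j)})$, the latter being empty for $j<0$. The jet manifold $\X\triangleq X\times\R^m_\infty$ has coordinates $(x,\ol u)$ and the product topology. Its smooth functions depend on finitely many coordinates, and a map is smooth if its components are. The time derivative of a function is $\dot h\triangleq Ch$, where
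$$C\triangleq g(x,u)\frac{\partial}{\partial x}+\sum_{j\geq0}u^{(j+1)}\frac{\partial}{\partial u^{(j)}}$$
is the Cartan field. The \emph{cylinder} over an open set $U$ in the space of finitely many coordinates is the open set obtained by leaving all the other coordinates free.

An $m$-tuple $y$ of functions is a \emph{flat output} at $P=(x_0,\ol u_0)$ if $\ol y$ is a coordinate system near $P$, that is, a bijection with smooth inverse from an open neighborhood of $P$ onto an open subset of $\R^m_\infty$. In these coordinates $C$ is the trivial Cartan field $\sum_jy^{(j+1)}\partial/\partial y^{(j)}$, so this is the usual definition by Lie-B\"acklund equivalence \cite{FLMR99}.

Such a coordinate system is a \emph{Lie-B\"acklund chart}. Transition maps between charts preserve the trivial Cartan field, so every collection of charts is an \emph{atlas}. A point that belongs to no chart is an \emph{intrinsic singularity}. A point missed by one chart and contained in another is an \emph{apparent singularity}.

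\section{Flat Outputs and Intrinsic Singularities}\label{sec:main}

\subsection{Two Lemmas on First Integrals}\label{sec:lemmas}

Fix $P=(x_0,\ol u_0)$. Split the input into $u_a\triangleq(u_1,\ldots,u_q)$ and a possibly empty remainder $u_b$, and assume that $f_1,\ldots,f_q$ are independent at $x_0$. As in \cite{KLO20}, we define on $X\times\R^{m-q}_\infty$
$$F\triangleq f_0+\sum_{j>q}u_jf_j+\sum_{j\geq0}u_b^{(j+1)}\frac{\partial}{\partial u_b^{(j)}},$$
$$\Gamma^a_{-1}\triangleq0,\qquad \Gamma^a_0\triangleq\spn\{f_1,\ldots,f_q\},\qquad \Gamma^a_{k+1}\triangleq\Gamma^a_k+[F,\Gamma^a_k]\quad(k\geq0).$$
By the Leibniz rule, $\Gamma^a_k$ is generated by the fields $\ad_F^jf_i$, $j\leq k$, $1\leq i\leq q$. By induction, these are tangent to $X$ and their coefficients depend only on $(x,\ol u_b^{(k-1)})$. We put
$$r_k\triangleq\dim\Gamma^a_k(P)-\dim\Gamma^a_{k-1}(P),\qquad\text{so that } r_0=q.$$

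\begin{defn}
A tuple $h$ of functions of $(x,\ol u_b)$, defined near $P$, has \emph{level} $k\geq0$ if its components are first integrals of $\Gamma^a_{k-1}$ and their differentials are linearly independent on $\Gamma^a_k(P)$. It is \emph{complete} if it has $r_k$ components, so that these differentials form a basis of the dual of $\Gamma^a_k(P)/\Gamma^a_{k-1}(P)$.
\end{defn}

\begin{lem}\label{step:lem}
If $h$ has level $k+1$, with $k\geq0$, then $\dot h$ has level $k$.
\end{lem}

\begin{proof}
Since $f_1,\ldots,f_q$ annihilate $h$, the derivative $\dot h=Fh$ depends only on $(x,\ol u_b)$. For $\gamma\in\Gamma^a_k$ we have $\gamma h=0$, and therefore
\begin{equation}\label{key:eq}
\gamma\dot h=-[F,\gamma]h.
\end{equation}
If $\gamma\in\Gamma^a_{k-1}$, then $[F,\gamma]\in\Gamma^a_k$, so $\gamma\dot h=0$. Next, let $c$ be a constant row vector such that $c\,\dd\dot h$ vanishes on $\Gamma^a_k(P)$. By \eqref{key:eq}, $c\,\dd h$ vanishes at $P$ on $[F,\Gamma^a_k]$. It also vanishes on $\Gamma^a_k$, hence on $\Gamma^a_{k+1}(P)$, and so $c=0$.
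\end{proof}

\begin{lem}\label{chart:lem}
Assume that $\Gamma^a_p(P)=\TT_{x_0}X$ and that $h_k$ is complete of level $k$ for $k=0,\ldots,p$. Then
\begin{equation}\label{coord:eq}
(h_p,\ldots,h_1,h_0,\dot h_0,\ddot h_0,\ldots;\ \ol u_b)
\end{equation}
is a coordinate system on a cylinder containing $P$, in which $\ol u_a$ is unrestricted.
\end{lem}

\begin{proof}
The tuple $H\triangleq(h_p,\ldots,h_0)$ has $\sum r_k=n$ components. A nonzero vector of $\TT_{x_0}X$ lies in $\Gamma^a_k(P)\setminus\Gamma^a_{k-1}(P)$ for some $k$, and $\dd h_k$ does not vanish on it. Thus $\partial H/\partial x$ is invertible at $P$. So is the $q\times q$ matrix $B\triangleq(f_1h_0,\ldots,f_qh_0)$, because $h_0$ is complete.

Let $N$ be such that $H$ depends only on $(x,\ol u_b^{(N)})$. By the inverse function theorem, $(x,\ol u_b^{(N)})\mapsto(H,\ol u_b^{(N)})$ is a diffeomorphism from a neighborhood $U$ of the projection of $P$, on which $B$ is invertible, onto an open set $U'$. Differentiating $\dot h_0=Bu_a+Fh_0$ gives, on the cylinder over $U$,
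$$h_0^{(j+1)}=B\,u_a^{(j)}+R_j\big(x,\ol u_b,\ol u_a^{(j-1)}\big),\qquad j\geq0,$$
with $R_j$ smooth. Any value of \eqref{coord:eq} in the cylinder over $U'$ therefore determines, uniquely and smoothly, first $x$ and then $u_a,\dot u_a,\ldots$ in turn.
\end{proof}

\subsection{Flat Outputs at Generic Points}

\begin{thm}[{\cite[Theorem~3]{KLO20}}]\label{gen:thm}
Let $m=n-1$, and let $f_k$, $1\leq k\leq n-1$, be a control field such that
\begin{equation}\label{gen:eq}
\dim\spn\{f_1,\ldots,f_{n-1},[g,f_k]\}=n
\end{equation}
at $(x_0,u_0)$. Then any $n-1$ first integrals $z=(z_1(x),\ldots,z_{n-1}(x))$ of $f_k$, independent at $x_0$, form a flat output on the cylinder over a neighborhood of $(x_0,u_0)$.
\end{thm}

\begin{proof}
Let $\hat u\triangleq(u_j)_{j\neq k}$. Regard $(x,\hat u)$ as the state and $(u_k,\dot{\hat u})$ as the input, which changes neither $\X$ nor $C$. The system is again affine, with drift $F=g-u_kf_k$ and $n-1$ independent control fields $f_k$ and $\partial/\partial u_j$, $j\neq k$. We apply section~\ref{sec:lemmas} to it, with $u_b$ empty.

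Since $[F,f_k]=[g,f_k]$ and $[F,\partial/\partial u_j]=-f_j$, condition \eqref{gen:eq} says that $\Gamma^a_1(P)$ is the whole tangent space, of dimension $2n-2$. Hence $r_0=r_1=n-1$. The control fields annihilate $z$, which is thus complete of level $1$. By lemma~\ref{step:lem}, $\dot z$ is complete of level $0$. By lemma~\ref{chart:lem}, $(z,\dot z,\ddot z,\ldots)$ is a coordinate system on the cylinder over a neighborhood of $(x_0,\hat u_0)$.
\end{proof}

\subsection{Accessibility and the Atlas at Generic Points}

\begin{prop}\label{access:prop}
If system~\eqref{sys:eq} is flat at $P=(x_0,\ol u_0)$, then the fields $\ad_C^lf_j$, $l\geq0$, $1\leq j\leq m$, span $\TT_{x_0}X$ at $P$. Consequently the strong accessibility rank condition holds at $x_0$. If moreover $\ol u_0=(u_0,0,0,\ldots)$, the $\Gamma$-accessibility rank condition holds at $(x_0,u_0)$.
\end{prop}

\begin{proof}
If a field $\xi$ on $\X$ is tangent to $X$, then so is $[C,\xi]$, with components $\dot\xi-\frac{\partial g}{\partial x}\xi$. The distribution $\Ll$ generated by the $\ad_C^lf_j$ is thus tangent to $X$, and it is stable under $\ad_C$.

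Let $y$ be a flat output at $P$, and regard $\xi_{i,j}\triangleq\partial x/\partial y_i^{(j)}$ as a field tangent to $X$. Differentiating $Cx=g(x,u)$ with respect to $y_i^{(j+1)}$ gives
$$\xi_{i,j}+\dot\xi_{i,j+1}=\frac{\partial g}{\partial x}\,\xi_{i,j+1}+\sum_{l=1}^m\frac{\partial u_l}{\partial y_i^{(j+1)}}\,f_l,$$
so that $\xi_{i,j}+[C,\xi_{i,j+1}]\in\Ll$. As $\xi_{i,j}=0$ for large $j$, descending induction puts all the $\xi_{i,j}$ in $\Ll$. They span $\TT_{x_0}X$ at $P$, because $\dd x_1,\ldots,\dd x_n$ are independent. This proves the first assertion.

For a field $\eta$ on $X$ we have $[C,\eta]=[f_0,\eta]+\sum_ju_j[f_j,\eta]$. The distribution generated on $\X$ by $\Dd_\infty$ is therefore stable under $\ad_C$, and contains $\Ll$. This proves the second assertion. Finally, $C$ and the $f_j$ are tangent to the submanifold $\dot u=\ddot u=\cdots=0$, on which $C=g$. Hence $\ad_C^lf_j=\ad_g^lf_j$ there, which proves the third.
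\end{proof}

Let $\tilde\Omega_0\subset\X$ be the open set where \eqref{gen:eq} holds for some\footnote{Allowing $k=0$, as in \cite[Lemma~1]{KLO20}, gives the same set, since $[g,f_0]=-\sum_{j\geq1}u_j[g,f_j]$.} $k\in\{1,\ldots,n-1\}$, and let $\tilde\Omega\subset\X$ be the set where $\dim\Dd_\infty(x)=n$.

\begin{thm}[{\cite[Theorem~4]{KLO20}}]\label{atlas:thm}
Let $m=n-1$. The flat outputs of theorem~\ref{gen:thm} define a Lie-B\"acklund atlas whose domains are cylinders over open subsets of $X\times\R^{n-1}$, with union $\tilde\Omega_0$. The set $\Sigma$ of intrinsic singularities satisfies
$$\X\setminus\tilde\Omega\ \subset\ \Sigma\ \subset\ \X\setminus\tilde\Omega_0.$$
\end{thm}

\begin{proof}
Where \eqref{gen:eq} holds, $f_k$ does not vanish, so it has $n-1$ independent local first integrals. Theorem~\ref{gen:thm} gives a chart, which we restrict to $\tilde\Omega_0$. This provides the atlas and the second inclusion. The first inclusion follows from proposition~\ref{access:prop}.
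\end{proof}

\subsection{Flat Outputs at Non Generic Points}

We return to the setting of section~\ref{sec:lemmas}, where $f_1,\ldots,f_q$ are independent at $x_0$ and nothing is required of the other control fields. The Brunovsk\'y indices $k_i\triangleq\#\{j\geq0\mid r_j\geq i\}$ serve only to state the result as in \cite{KLO20}.

\begin{thm}[{\cite[Theorem~5]{KLO20}}]\label{nongen:thm}
Assume that, near $P$ and for some integer $p$,
\begin{itemize}
\item[(i)] every $\Gamma^a_k$ is involutive and of constant dimension,
\item[(ii)] $\Gamma^a_p=\TT X$.
\end{itemize}
Then system~\eqref{sys:eq} has a flat output $(z_1,\ldots,z_q,u_b)$ at $P$, where $z_i$ is a first integral of $\Gamma^a_{k_i-2}$ that depends only on $(x,\ol u_b^{(k_i-3)})$.

In particular, let $m=n-1$ and $q=n-p=\dim\Dd_0(x_0)$, with $p>1$. Assume that (i) and (ii) hold on $V\times O$, where $V$ is an open neighborhood of $x_0$ and $O$ is open and dense in $\R^{p-1}_\infty$. Then such a flat output exists at every point with $(x,\ol u_b)\in V\times O$, and those of these points that lie above $x_0$ are apparent singularities.
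\end{thm}

\begin{proof}
We construct complete tuples $h_k$ of level $k$ for $k=p,\ldots,0$, starting from the empty tuple $h_{p+1}$. By lemma~\ref{step:lem}, the differentials of $\dot h_{k+1}$ are $r_{k+1}$ independent linear forms on $\Gamma^a_k(P)/\Gamma^a_{k-1}(P)$. Complete them to a basis of the dual space. The generators of $\Gamma^a_{k-1}$ involve only $(x,\ol u_b^{(k-2)})$. By (i) and the Frobenius theorem in these variables, the $r_k-r_{k+1}$ added forms are induced by a tuple $y_k(x,\ol u_b^{(k-2)})$ of first integrals of $\Gamma^a_{k-1}$. Then
$$h_k\triangleq(\dot h_{k+1},y_k)=\big(y_p^{(p-k)},\ldots,\dot y_{k+1},y_k\big)$$
is complete of level $k$.

Put $z\triangleq(y_p,\ldots,y_0)$, which has $r_0=q$ components. The coordinate system \eqref{coord:eq} of lemma~\ref{chart:lem} lists every derivative of every component of $(z,u_b)$ exactly once, so $(z,u_b)$ is a flat output. The component $z_i$ belongs to $y_k$ when $r_{k+1}<i\leq r_k$. Since $r_0\geq r_1\geq\cdots$ by the construction, this means $k=k_i-1$, which gives the stated properties of $z_i$.

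In the particular case, this applies at every point over $V\times O$. Those above $x_0$ lie outside $\tilde\Omega_0$, since $q<n-1$. They are missed by the atlas of theorem~\ref{atlas:thm} and contained in the charts just constructed.
\end{proof}

\begin{rem}
The set $V\times O$ projects onto a dense open subset of $V\times\R^N$ for every finite number $N$ of jet coordinates. This is the form in which \cite{KLO20} describes the domain of the $z_i$.
\end{rem}

\begin{rem}
When $u_b$ is empty, the coordinates $H$ and the new input $\dot h_0=Bu+Fh_0$ put the system in Brunovsk\'y form. The sufficiency part of the linearization theorem of \cite{JR80,HSM83} is thus a by-product of the proof.
\end{rem}

\section{An Example}\label{sec:ex}

Consider the system with three states and two controls
$$\dot x_1=u_1,\qquad\dot x_2=x_1,\qquad\dot x_3=x_1u_2.$$
With $\partial_i\triangleq\partial/\partial x_i$, we have $f_1=\partial_1$, $f_2=x_1\partial_3$ and
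\begin{equation}\label{ex:eq}
\ad_gf_1=-\partial_2-u_2\partial_3,\qquad\ad_gf_2=u_1\partial_3,\qquad\ad_g^2f_1=\ad_g^2f_2=0.
\end{equation}
Where $x_1\neq0$, theorem~\ref{gen:thm} applies with $k=1$ and gives the flat output $(x_2,x_3)$.

At $x_1=0$, take $u_a=u_1$ and $u_b=u_2$. Then $\ad_Ff_1=-\partial_2-u_2\partial_3$ commutes with $f_1$, and $\ad_F^2f_1=-\dot u_2\partial_3$. Theorem~\ref{nongen:thm} applies with $p=2$ and $O=\{\dot u_2\neq0\}$. The first integral $z\triangleq x_3-u_2x_2$ of $\Gamma^a_1$ gives the flat output $(z,u_2)$, as the following formulas confirm:
$$x_2=-\dot z/\dot u_2,\qquad x_3=z+u_2x_2,\qquad x_1=\dot x_2,\qquad u_1=\ddot x_2.$$

Now let $x_1=u_1=0$. By \eqref{ex:eq}, the fields $\ad_g^lf_j$ span only a plane, so the $\Gamma$-accessibility rank condition fails. The system is nevertheless flat there if $\dot u_2\neq0$. Thus Theorem~2 of \cite{KLO20} does not hold at arbitrary input jets. If instead all the derivatives of $u$ vanish, the point is an intrinsic singularity by proposition~\ref{access:prop}. The conclusion of \cite[Theorem~5]{KLO20} that $x_0$ is an apparent singularity must therefore be read, like its hypothesis, for $\ol u_b\in O$.

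\section{Conclusions}\label{sec:concl}

The generic and non generic criteria of \cite{KLO20} both follow from identity~\eqref{key:eq} and the inverse function theorem. Involutivity and constant dimension are needed only to supply the first integrals, and play no part in checking that these form a flat output. The example shows that, at a non generic state, flatness can depend on the derivatives of the input, so the intrinsic singularities cannot in general be characterized by a condition on $(x,u)$ alone.

\end{document}
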